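\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,microtype,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\ct}{c_{\mathrm{tor}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{Distortion into Flat Tori: A Nearly Logarithmic Lower Bound\\ for Graphs and a John Theorem for Finite Abelian Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
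The Abel--Jacobi map places a metric graph in a flat torus, and a recent identity of Zhang et al.\ implies that the square root of every finite metric embeds isometrically in some flat torus. We ask how well the metric itself can be represented when the lattice, the dimension and the map may all be chosen freely. We prove that some $n$-vertex graphs need distortion $\Omega(\log n/\sqrt{\log\log n})$ in every flat torus, and $\Omega(\eta\log n)$ in every flat torus of dimension at most $n^{1-\eta}$. Bourgain's $O(\log n)$ embedding into Euclidean space is therefore optimal among all toral embeddings up to a factor $O(\sqrt{\log\log n})$. Curvature cannot explain this bound, since the same graphs embed in compact flat manifolds with distortion $O(\sqrt{\log n})$. For translation-invariant metrics, on the other hand, tori give a quadratic gain: every invariant metric on an abelian group of order $n$ embeds in a flat torus, by a homomorphism, with distortion at most $11\sqrt{\log n}$. This order is optimal, whereas Euclidean space requires $\Omega(\log n)$ for the same class.
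\end{abstract}

\section{Introduction}

A flat torus is the quotient $T=\R^m/\Lambda$ of a Euclidean space by a lattice of full rank, with distance $d_T(u,v)=\dist(u-v,\Lambda)$. It is a natural space in which to represent a graph: points are still vectors that can be added, and a loop of the graph can wind around the torus. Tropical geometry attaches such a torus to every metric graph $\Gamma$, the Jacobian $\operatorname{Jac}(\Gamma)$, and \citet{cao} proposed the Abel--Jacobi map into it as a way of vectorizing graphs.

\citet{zhang} computed the distances that this map produces. They proved that
\begin{equation}\label{eq:source}
d_{\mathrm{Trop}}(x,y)^2=d_\Gamma(x,y)-M_{AG}(x,y),
\end{equation}
where $d_{\mathrm{Trop}}$ is the distance in the Jacobian, $d_\Gamma$ is the path metric and $M_{AG}$ is the effective resistance. It follows that the square root of any finite metric embeds isometrically in a flat torus (Corollary~\ref{cor:snow}). In Euclidean space this fails even with bounded distortion. But the canonical torus captures only the square root of the path metric, which raises the question studied here: \emph{how faithfully can any flat torus represent the metric itself?}

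For a finite metric space $(X,d)$, let $\ct(X)$ be the infimum of all $D$ for which there are a flat torus $T$ and a map $F:X\to T$ with
\[
d(x,y)\le d_T(F(x),F(y))\le D\,d(x,y)\qquad(x,y\in X).
\]
A bounded Euclidean set sits isometrically in a large torus, so the theorem of \citet{bourgain} gives $\ct(X)=O(\log n)$ when $|X|=n$. The standard examples suggest that the truth should be $\sqrt{\log n}$. Expanders, which show that Bourgain's theorem is sharp, have diameter $O(\log n)$, so the square-root embedding distorts them by only $O(\sqrt{\log n})$. The lower bound supplied by Markov type has the same order. We show that this guess is false in general and true for abelian groups.

Our contributions are:
\begin{itemize}
\item \textbf{The worst case, up to $\sqrt{\log\log n}$.} There are $n$-vertex graphs with $\ct\ge c\log n/\sqrt{\log\log n}$. For tori of dimension at most $n^{1-\eta}$, with $\eta\in(0,1)$ fixed, the worst-case distortion has order exactly $\log n$ (Theorem~\ref{thm:main}). These bounds cover every tropical Jacobian and every other flat metric on it.
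\item \textbf{A John theorem for finite abelian groups.} Every translation-invariant metric on an abelian group of order $n$ is within a factor $11\sqrt{\log n}$ of the metric of a subgroup of a flat torus (Theorem~\ref{thm:john}). The order is optimal (Proposition~\ref{prop:cube}).
\item \textbf{Flat tori versus flat manifolds.} Some $n$-point subsets of compact flat manifolds need distortion $\Omega(\sqrt{\log n/\log\log n})$ in every flat torus (Corollary~\ref{cor:manifold}), although each such manifold is finitely covered by a flat torus.
\end{itemize}

\section{Related Work}

\textbf{Tropical Jacobians.} The Jacobian torus of a graph goes back to \citet{kotani} and \citet{mikhalkin}. \citet{baker} described the Abel--Jacobi map along an edge, \citet{cao} treated its distances as closest vector problems, and \citet{zhang} solved those problems by comparing integral with real unit flows. We take that comparison from them and apply it to an arbitrary quadratic energy.

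\textbf{Embeddings into nonnegatively curved spaces.} Bourgain's bound is sharp for Euclidean targets \citep{llr}, while closed surfaces of unrestricted curvature contain every finite metric almost isometrically \citep{liu}. \citet{ann} embedded the square root of every finite metric almost isometrically in the nonnegatively curved Wasserstein space $\mathcal P_2(\R^3)$. Their Question~14 asks whether every $n$-point metric embeds there with distortion $O(\sqrt{\log n})$, and their Remark~8 asks whether a certain product of flat tori also contains all square-root metrics. Theorem~\ref{thm:main} refutes the toral version of Question~14; it makes no claim about Wasserstein spaces. The best earlier lower bound for tori that we know of in the literature is $\Omega(\sqrt{\log n})$, which follows from Markov type~2 \citep{lmn,ohta,zolotov16}. \citet{zolotov19} proved that compact flat manifolds, flat orbifolds and quadratic Wasserstein spaces over Euclidean spaces have the same finite subsets up to distortion $1+\varepsilon$. By Corollary~\ref{cor:manifold}, tori cannot be added to this list at any bounded distortion.

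\textbf{Abelian groups and lattices.} \citet{khot} showed that quotients of the Hamming cube by good codes, which are abelian Cayley graphs, have Euclidean distortion $\Omega(\log n)$. They also began the study of embeddings \emph{of} flat tori; see \citet{art}. Our graphs are built on cube quotients of this kind. Comparing the $\ell_1$ and $\ell_2$ norms embeds an abelian Cayley graph with $N$ generators in a flat torus with distortion $\sqrt N$, an argument used for example by \citet{kravaris}. Theorem~\ref{thm:john} has no dependence on the number of generators. It is a counterpart of the theorem of \citet{john} that a norm on $\R^k$ is within $\sqrt k$ of a Euclidean norm, with $\log n$ in the role of $k$.

\textbf{Sources of the techniques.} The lower bound uses random Cayley expanders \citep{alon}, randomized rounding \citep{raghavan} and planar coalescing random walks \citep{holley}. Lemma~\ref{lem:split} was suggested by the logarithmic energy of planar vortices \citep{sandier,jerrard}. In the upper bound, controlling translates of a measure by an entropy increment follows \citet{kv} and \citet{bdky}. Optimizing a penalized entropy functional is in the spirit of \citet{ggmt}, and paying for all scales by one telescoping sum is the idea of measured descent \citep{klmn}.

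\section{Methodology}

We first rewrite toral embeddings in terms of flows. We then construct the graphs of the lower bound and the embedding of abelian groups. Proofs are given in Appendix~\ref{app}. Logarithms without a subscript are natural.

\subsection{Flat Tori and Integral Flows}\label{sec:flows}

Let $\Gamma=(V,E)$ be a finite connected graph with edge lengths $\ell_e>0$ and a fixed orientation. Let $\partial:\R^E\to\R^V$ be the boundary map, which sends $\mathbf 1_e$ to $\delta_{e^+}-\delta_{e^-}$. An \emph{integral unit flow} from $x$ to $y$ is a vector $f\in\Z^E$ with $\partial f=\delta_y-\delta_x$. We denote the set of these flows by $\mathcal F_\Z(x,y)$, and we write $\ct(\Gamma)$ for $\ct(V,d_\Gamma)$.

\begin{proposition}[Flow formulation]\label{prop:flow}
The number $\ct(\Gamma)$ is the infimum of all $D$ for which some positive semidefinite quadratic form $\En$ on $\R^E$ satisfies
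\[
\En(\mathbf 1_e)\le D^2\ell_e^2\quad(e\in E),\qquad
\En(f)\ge d_\Gamma(x,y)^2\quad(x,y\in V,\ f\in\mathcal F_\Z(x,y)).
\]
\end{proposition}

Choosing a torus thus amounts to choosing an energy. The energy $\sum_e\ell_ef_e^2$ is the one analysed by \citet{zhang}, and their results have the following direct consequence.

\begin{corollary}[Square roots]\label{cor:snow}
For every finite metric space $(X,d)$, the space $(X,\sqrt d)$ embeds isometrically in a flat torus, and with distortion arbitrarily close to $1$ in a tropical Jacobian.
\end{corollary}

\subsection{Graphs That Distort in Every Torus}\label{sec:graphs}

\begin{theorem}[Worst-case distortion]\label{thm:main}
There is an absolute constant $c>0$ with the following properties.
\begin{enumerate}
\item[(i)] \textbf{Arbitrary dimension.} For every sufficiently large $n$, some connected unweighted graph $\Gamma$ on $n$ vertices satisfies
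\[
\ct(\Gamma)\ge\frac{c\log n}{\sqrt{\log\log n}}.
\]
\item[(ii)] \textbf{Sublinear dimension.} For every $\eta\in(0,1)$ and every $n\ge n_0(\eta)$, some connected unweighted graph on $n$ vertices needs distortion at least $c\eta\log n$ in every flat torus of dimension at most $n^{1-\eta}$.
\end{enumerate}
\end{theorem}

Every $n$-point metric embeds with distortion $O(\log n)$ in Euclidean space of dimension $O(\log n)$ \citep{bourgain,jl}. Hence (ii) is sharp for fixed $\eta$, and (i) is sharp up to $O(\sqrt{\log\log n})$.

To construct the graphs, let $k$ be large and put $N=8k$. Choose distinct nonzero elements $s_1,\dots,s_N\in\F_2^k$ such that
\begin{equation}\label{eq:gap}
\Big|\frac1N\sum_{i=1}^N\chi(s_i)\Big|\le\frac12\qquad\text{for every nontrivial character $\chi$ of $\F_2^k$}.
\end{equation}
Such elements exist by Lemma~\ref{lem:graph}. A \emph{square} of their Cayley graph is a $4$-cycle $x,\ x+s_i,\ x+s_i+s_j,\ x+s_j$ with $i\ne j$. There is one square for each pair $\{i,j\}$ and each coset of the subgroup $\langle s_i,s_j\rangle$.

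\begin{definition}[Filled Cayley graph]
For an integer $L\ge2$, subdivide every edge of the Cayley graph into $L$ edges. Into every square glue, along its boundary, a separate planar grid with $L\times L$ cells. Give all edges length $1/L$, and call the resulting graph $\Gamma_{k,L}$.
\end{definition}

The grids do not change the distances between group elements, some of which exceed $k/10$. They do force every Lipschitz map into a torus to keep the group elements close together on average.

\begin{theorem}[Collapse inequality]\label{thm:collapse}
Let $F$ be a $1$-Lipschitz map from the vertices of $\Gamma_{k,L}$ to a flat torus $T$ of dimension $m$. For every $a\in\F_2^k$, with $x$ uniform in $\F_2^k$,
\begin{equation}\label{eq:collapse}
\Big(\E_x\,d_T\big(F(x),F(x+a)\big)^2\Big)^{1/2}\le
5+\min\bigg\{\Big(\frac{160\,k\lceil\log_2k\rceil}{\log L}\Big)^{1/2},\ \frac{2\sqrt m}{L}\bigg\}.
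\end{equation}
\end{theorem}

For $L=2^k$ the graph has $2^{O(k)}$ vertices and the right-hand side is $O(\sqrt{\log k})$, which is the source of Theorem~\ref{thm:main}(i).

\subsection{Closing the Integrality Gap}

Expanders embed well in tori because an integral flow cannot spread out. A real flow can, and the spectral gap then makes its energy small. The purpose of the grids is to let integral flows imitate real ones, whichever energy is chosen.

Lift the increments of $F$ along edges to $\R^m$. Their sum around a square $\kappa$ is a lattice vector $h(\kappa)$ of length at most $4$. The grid decomposes this vector as
\[
h(\kappa)=\sum_By_B,\qquad y_B\in\Lambda,\qquad\sum_B\|y_B\|^2\le\frac{160}{\log L}
\]
(Lemma~\ref{lem:split}). By rounding the pieces independently, a real combination $\sum_\kappa t_\kappa h(\kappa)$ can be replaced by a lattice vector with squared error $O(\sum_\kappa|t_\kappa|/\log L)$. On the other hand, \eqref{eq:gap} allows a path of length at most $k$ to be spread into a real flow of bounded average energy by pushing it across squares of total weight $O(k\log k)$. These two facts give \eqref{eq:collapse}.

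\subsection{Translation-Invariant Metrics}

\begin{theorem}[John theorem for finite abelian groups]\label{thm:john}
Let $d$ be a translation-invariant metric on an abelian group $A$ of order $n\ge2$. There are a flat torus $T$ of dimension $n-1$ and a homomorphism $F:A\to T$ such that
\[
d(x,y)\le d_T(F(x),F(y))\le11\sqrt{\log n}\;d(x,y)\qquad(x,y\in A).
\]
\end{theorem}

At each scale we choose a sum of independent steps in $A$ that maximizes its entropy minus a multiple of the total squared step length. Its law concentrates Lipschitz functions, and by maximality it changes little under short translations. The energy defining $T$ is a diagonal form plus a weighted sum of discrete Fisher information forms of these laws. The upper bound follows from a telescoping sum of entropies. The lower bound follows from a Cram\'er--Rao type inequality, integrated along a random interpolation between $0$ and $y-x$.

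\section{Sharpness and Separations}

\subsection{The Hamming Cube}

\begin{proposition}[Cube]\label{prop:cube}
The Hamming cube $\F_2^k$ satisfies $\ct(\F_2^k)\ge\sqrt{k/2}$.
\end{proposition}

Thus Theorem~\ref{thm:john} is optimal up to its constant, even among maps that are not homomorphisms. The order $\sqrt k$ also follows from the Markov type results cited above; we include a short direct proof.

\subsection{Flat Tori versus Flat Manifolds}

\begin{corollary}[Separation]\label{cor:manifold}
The vertex set of $\Gamma_{k,L}$ embeds in a compact flat Riemannian manifold with distortion at most $3\sqrt{8k}$. Consequently, for all large $n$, some compact flat manifold contains a set $Y$ of at most $n$ points with $\ct(Y)=\Omega(\sqrt{\log n/\log\log n})$.
\end{corollary}

In particular, an inequality valid in all nonnegatively curved spaces cannot certify distortion larger than $O(\sqrt k)$ for $\Gamma_{k,L}$. Our proof uses the additional fact that the deck transformations of a torus are translations.

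\section{Conclusion}

Flat tori contain the square roots of all finite metrics, yet in the worst case they represent the metrics themselves hardly better than Euclidean space does: the optimal distortion is $(\log n)^{1-o(1)}$. For invariant metrics on abelian groups they lower the optimal distortion from $\Theta(\log n)$ to $\Theta(\sqrt{\log n})$. One gap remains. In unrestricted dimension we do not know whether the factor $\sqrt{\log\log n}$ in Theorem~\ref{thm:main}(i) can be removed. By part (ii), any general $o(\log n)$ embedding would need dimension at least $n^{1-o(1)}$.

\subsection*{Reproducibility statement}

No result depends on computation. The external inputs to the proofs are stated in Appendix~\ref{app:conv}.

\appendix
\section{Mathematical Foundations and Proofs}\label{app}

The proofs follow the order of the main text, as listed in Table~\ref{tab:roadmap}. The lower bound and the theorem on abelian groups can be read independently.

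\begin{table}[h]
\caption{Where each statement is proved.}\label{tab:roadmap}
\centering\small
\begin{tabular}{ll}
\toprule
\textbf{Statement} & \textbf{Proof}\\
\midrule
Flow formulation and square roots (Proposition~\ref{prop:flow}, Corollary~\ref{cor:snow}) & Section~\ref{app:flows}\\
Lower bound (Theorems~\ref{thm:main} and~\ref{thm:collapse}) & Sections~\ref{app:split} and~\ref{app:lower}\\
Abelian groups (Theorem~\ref{thm:john}) & Sections~\ref{app:entropy} and~\ref{app:john}\\
Cube and flat manifolds (Proposition~\ref{prop:cube}, Corollary~\ref{cor:manifold}) & Section~\ref{app:sharp}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Standing conventions}\label{app:conv}

We write $\|\cdot\|$ for the Euclidean norm. Given a map $F:V\to T=\R^m/\Lambda$, choose for each oriented edge $e$ a shortest vector $\omega(e)\in\R^m$ representing $F(e^+)-F(e^-)$. Extend $\omega$ linearly to $\R^E$, so that a reversed edge receives the opposite vector. We call $\omega$ a \emph{lift} of $F$. For $f\in\Z^E$, the class of $\omega(f)$ in the group $T$ is $\sum_v(\partial f)(v)F(v)$. Hence $\omega$ maps integral cycles into $\Lambda$, and
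\begin{equation}\label{eq:lift}
d_T(F(x),F(y))=\dist(\omega(f),\Lambda)\le\|\omega(f)\|\qquad\text{for all }f\in\mathcal F_\Z(x,y).
\end{equation}
The value of $\omega$ on a closed path is its \emph{circulation} around that path.

We use the bounded differences inequality \citep{mcdiarmid} in the following form. Suppose that $Y$ is a function of independent variables and that changing the $i$th variable changes $Y$ by at most $c_i$. Then, with $\tau=\sum_ic_i^2$,
\begin{equation}\label{eq:mcd}
\E\,e^{t(Y-\E Y)}\le e^{t^2\tau/8}\qquad(t\in\R).
\end{equation}
In particular $\Var Y\le\tau/4$, and $\Pr(|Y-\E Y|>u)\le2e^{-2u^2/\tau}$ for $u>0$.

From \citet[Theorem~3.3]{zhang} we use \eqref{eq:source}, the resulting bounds $0\le M_{AG}\le d_\Gamma$, and the fact that the minimum of $\sum_e\ell_ef_e^2$ over $\mathcal F_\Z(x,y)$ is $d_\Gamma(x,y)$. These hold for every connected graph, parallel edges allowed, and are needed only for Corollary~\ref{cor:snow}.

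\subsection{From energies to tori}\label{app:flows}

\begin{lemma}[Abel--Jacobi map of an energy]\label{lem:aj}
For every positive definite quadratic form $\En$ on $\R^E$ there are a flat torus $T$ and a map $\Psi:V\to T$ such that $d_T(\Psi(x),\Psi(y))^2=\min_{f\in\mathcal F_\Z(x,y)}\En(f)$ for all $x,y\in V$.
\end{lemma}

\begin{proof}
Give $\R^E$ the norm $\sqrt{\En}$. For a large integer $M$, put $\Lambda=(\ker\partial\cap\Z^E)+M\Z^E$ and $T=\R^E/\Lambda$. Fix a vertex $o$, and let $\Psi(x)$ be the common class of the flows in $\mathcal F_\Z(o,x)$. The class $\Psi(y)-\Psi(x)$ contains $\mathcal F_\Z(x,y)$. For any other member $f$ of this class, $\partial f$ is congruent to $\delta_y-\delta_x$ modulo $M$ but different from it, so $\|\partial f\|_\infty\ge M-1$. The energies of these members therefore tend to infinity uniformly as $M\to\infty$. For large $M$ they do not affect any of the finitely many minima.
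\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:flow}]
Suppose that $d_\Gamma(x,y)\le d_T(F(x),F(y))\le D\,d_\Gamma(x,y)$ for all $x,y$, and let $\omega$ be a lift of $F$. By \eqref{eq:lift}, the form $\En(f)=\|\omega(f)\|^2$ has both required properties. Conversely, given $\En$, apply Lemma~\ref{lem:aj} to $\En(f)+\varepsilon\sum_e\ell_e^2f_e^2$. The map $\Psi$ contracts no distance. It stretches each edge, and hence each distance, by at most $\sqrt{D^2+\varepsilon}$. Let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:snow}]
Take the complete graph on $X$ with edge lengths given by $d$. Lemma~\ref{lem:aj}, applied to $\sum_e\ell_ef_e^2$, gives the isometric embedding. Now replace each edge by $j$ parallel copies. The path metric is unchanged and effective resistances are divided by $j$, so \eqref{eq:source} gives $(1-1/j)\,d\le d_{\mathrm{Trop}}^2\le d$.
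\end{proof}

\subsection{Splitting a circulation}\label{app:split}

\begin{lemma}[Splitting lemma]\label{lem:split}
Let $L\ge2$. Assign to each oriented edge $e$ of the planar grid with $L\times L$ cells a vector $\omega(e)\in\R^m$ with $\|\omega(e)\|\le1/L$, opposite orientations receiving opposite vectors. Let $h(p)$ be the counterclockwise circulation of $\omega$ around the cell $p$. Then there is a partition $\mathcal P$ of the cells such that
\[
\sum_{B\in\mathcal P}\Big\|\sum_{p\in B}h(p)\Big\|^2\le\frac{160}{\log L}.
\]
\end{lemma}

\textit{Proof idea.} Coalescing random walks put two cells in the same block with probability $G(p-q)/G(0)$, where $G$ is a Green function. The Green energy of $h$ is controlled by the energy of $\omega$, while $G(0)$ grows like $\log L$.

\begin{proof}
\emph{The Green function.} Identify the cells of the infinite grid with $\Z^2$, and let $\Delta u(p)=\sum_{q\sim p}(u(p)-u(q))$. Let $Z_t$ be the random walk on $\Z^2$ that starts at $0$ and jumps to each neighbour at rate $1$. The positive definite operator $G=(L^{-2}+\Delta)^{-1}$ on $\ell_2(\Z^2)$ is convolution with the nonnegative even function
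\[
G(p)=\int_0^\infty e^{-t/L^2}\Pr(Z_t=p)\,dt .
\]
The symbol of $\Delta$ is $4-2\cos\xi_1-2\cos\xi_2\le\|\xi\|^2$. Fourier inversion gives
\begin{equation}\label{eq:G0}
G(0)\ge\frac1{4\pi^2}\int_{\|\xi\|\le1}\frac{d\xi}{L^{-2}+\|\xi\|^2}
=\frac{\log(1+L^2)}{4\pi}\ge\frac{\log L}{2\pi}
\end{equation}
and
\begin{equation}\label{eq:Gline}
\sum_{j\in\Z}G((j,0))=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\xi}{L^{-2}+2-2\cos\xi}
=\frac{L}{\sqrt{4+L^{-2}}}\le\frac L2 .
\end{equation}
For finitely supported $u:\Z^2\to\R^m$, the formula $\|u\|_G^2=\sum_{p,q}G(p-q)\langle u(p),u(q)\rangle$ defines a norm. We extend $h$ by zero to $\Z^2$.

\emph{The partition.} Start a walker at each of the $L^2$ cells. The walkers move on $\Z^2$, jumping to each neighbour at rate $1/2$. They are independent until they meet and move together afterwards. Stop at an independent exponential time of mean $L^2$, and put two cells in the same block if their walkers have met.

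Until it reaches $0$, the difference of the walkers from $p$ and $q$ is distributed as $p-q+Z_t$. Let $\theta$ be the time at which this walk hits $0$. The cells $p$ and $q$ share a block with probability $\E e^{-\theta/L^2}$, and the strong Markov property gives $G(p-q)=G(0)\,\E e^{-\theta/L^2}$. Therefore
\begin{equation}\label{eq:partition}
\E\sum_{B\in\mathcal P}\Big\|\sum_{p\in B}h(p)\Big\|^2=\frac{\|h\|_G^2}{G(0)} .
\end{equation}

\emph{The Green energy.} Let $\mathsf D$ be the operator that sends a square-summable function on the edges of the infinite grid to its circulations around the cells. Every cell has four edges, and adjacent cells traverse their common edge in opposite directions, so $\mathsf D\mathsf D^*=\Delta$. It follows that
\[
\|G^{1/2}\mathsf D\|_{\mathrm{op}}^2=\|G^{1/2}\Delta G^{1/2}\|_{\mathrm{op}}\le1 .
\]
Extend $\omega$ by zero to the infinite grid and apply this bound in each coordinate of $\R^m$. The finite grid has $2L(L+1)$ edges, so
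\[
\|\mathsf D\omega\|_G^2\le\sum_e\|\omega(e)\|^2\le\frac{2L(L+1)}{L^2}\le4 .
\]
We have $\mathsf D\omega=h+b_1+b_2+b_3+b_4$, where $b_i$ is supported on the $L$ outside cells along the $i$th side of the grid and $\|b_i(p)\|\le1/L$. By \eqref{eq:Gline}, $\|b_i\|_G^2\le L^{-2}\cdot L\cdot L/2=1/2$. Thus $\|h\|_G\le2+4/\sqrt2<5$. By \eqref{eq:G0}, the expectation in \eqref{eq:partition} is at most $50\pi/\log L\le160/\log L$, and some partition attains at most this value.
\end{proof}

\begin{lemma}[Rounding a real combination of squares]\label{lem:round}
Let $\omega$ be a lift of a $1$-Lipschitz map from the vertices of $\Gamma_{k,L}$ to $\R^m/\Lambda$. Orient each square $\kappa$ and let $h(\kappa)$ be the circulation of $\omega$ around it. For all real coefficients $t_\kappa$,
\[
\dist\Big(\sum_\kappa t_\kappa h(\kappa),\Lambda\Big)^2\le
\min\Big\{\frac{160}{\log L}\sum_\kappa|t_\kappa|,\ \frac{4m}{L^2}\Big\}.
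\]
\end{lemma}

\begin{proof}
Given $y_i\in\Lambda$ and $t_i\in\R$, round each $t_i$ independently to $n_i\in\{\lfloor t_i\rfloor,\lceil t_i\rceil\}$ with $\E n_i=t_i$. Then $\Var n_i\le\min\{|t_i|,1/4\}$, and so
\begin{equation}\label{eq:round}
\dist\Big(\sum_it_iy_i,\Lambda\Big)^2\le\E\Big\|\sum_i(t_i-n_i)y_i\Big\|^2\le\sum_i\min\{|t_i|,1/4\}\,\|y_i\|^2 .
\end{equation}
The circulation around a cell is a lattice vector, and $h(\kappa)$ is the sum of these vectors over the grid of $\kappa$. Lemma~\ref{lem:split} therefore gives $h(\kappa)=\sum_By_{\kappa,B}$ with $y_{\kappa,B}\in\Lambda$ and $\sum_B\|y_{\kappa,B}\|^2\le160/\log L$. Applying \eqref{eq:round} to $\sum_{\kappa,B}t_\kappa y_{\kappa,B}$ proves the first bound.

For the second, note that $\sum_\kappa t_\kappa h(\kappa)$ lies in the real span of the cell circulations. It is thus a real combination of at most $m$ of them. Each has length at most $4/L$, so \eqref{eq:round} gives the bound $m\cdot\frac14\cdot16/L^2$.
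\end{proof}

\subsection{The lower bound}\label{app:lower}

\begin{lemma}[The filled Cayley graph]\label{lem:graph}
For all large $k$ there are distinct nonzero $s_1,\dots,s_N\in\F_2^k$, with $N=8k$, that satisfy \eqref{eq:gap}. They generate $\F_2^k$. Writing $|a|$ for the word length of $a$, we have:
\begin{enumerate}
\item[(i)] $|a|\le k$ for all $a$, and $|a|>k/10$ for some $a$;
\item[(ii)] the distance from $x$ to $x+a$ in $\Gamma_{k,L}$ is $|a|$;
\item[(iii)] $\Gamma_{k,L}$ has at most $8k^22^k(L+1)^2$ vertices.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose the $s_i$ independently and uniformly. By the tail bound following \eqref{eq:mcd}, a given nontrivial character violates \eqref{eq:gap} with probability at most $2e^{-N/8}=2e^{-k}$. A zero or a repetition occurs with probability at most $N^22^{-k}$. Since $2^{k+1}e^{-k}+64k^22^{-k}\to0$, a valid choice exists. No nontrivial character equals $1$ on all the $s_i$, so they generate the group.

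(i) The $s_i$ contain a basis, so $|a|\le k$. The number of elements of length at most $k/10$ is at most $\sum_{i\le k/10}\binom{8k}{i}\le(80e)^{k/10}<2^k$.

(ii) The distance is clearly at most $|a|$. Extend the function $y\mapsto|y-x|$ bilinearly from the four corners of each square to its grid. These extensions agree on shared sides, and they change by at most $1/L$ along every edge. So every path from $x$ to $x+a$ has length at least $|a|$.

(iii) There are $2^{k-2}\binom N2\le8k^22^k$ squares, and every vertex lies in the grid of some square.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
Let $\omega$ be a lift of $F$, and let $\omega_i(x)$ be its sum along the subdivided edge from $x$ to $x+s_i$. Then $\|\omega_i(x)\|\le1$ and $\omega_i(x+s_i)=-\omega_i(x)$. In particular, $\omega_i$ has mean zero on $\F_2^k$.

For $u:\F_2^k\to\R^m$ put
\[
\|u\|_2^2=\E_x\|u(x)\|^2,\qquad Pu(x)=\frac1N\sum_{j=1}^Nu(x+s_j).
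\]
By \eqref{eq:gap}, $\|Pu\|_2\le\frac12\|u\|_2$ whenever $u$ has mean zero. Define
\[
h_{ij}(x)=\omega_i(x)+\omega_j(x+s_i)-\omega_i(x+s_j)-\omega_j(x).
\]
For $i\ne j$ this equals $\pm h(\kappa)$ for a square $\kappa$, and for $i=j$ it vanishes. Put $\bar h_i=\frac1N\sum_jh_{ij}$ and $b=\frac1N\sum_j\omega_j$. Averaging over $j$ gives
\begin{equation}\label{eq:onestep}
\bar h_i(x)=(I-P)\omega_i(x)+b(x+s_i)-b(x).
\end{equation}
Let $J=\lceil\log_2k\rceil$ and $R=I+P+\dots+P^{J-1}$. The operator $R$ commutes with translations, and $R(I-P)=I-P^J$. Applying $R$ to \eqref{eq:onestep} yields
\begin{equation}\label{eq:homotopy}
\omega_i(x)=P^J\omega_i(x)+Rb(x)-Rb(x+s_i)+R\bar h_i(x).
\end{equation}

Write $a=s_{i_1}+\dots+s_{i_l}$ with $l\le k$, and put $x_t=x+s_{i_1}+\dots+s_{i_{t-1}}$. Let $\gamma_x$ be the corresponding path from $x$ to $x+a$. Summing \eqref{eq:homotopy} along it, we get $\omega(\gamma_x)=U(x)+W(x)$, where
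\[
U(x)=\sum_{t=1}^lP^J\omega_{i_t}(x_t)+Rb(x)-Rb(x+a),\qquad
W(x)=\sum_{t=1}^lR\bar h_{i_t}(x_t).
\]
Each $x_t$ is uniform when $x$ is uniform. The functions $\omega_i$ and $b$ have mean zero and norm at most $1$, so
\[
\|U\|_2\le k2^{-J}+2\|Rb\|_2\le1+4=5 .
\]
Every value of $P^j\bar h_i$ is a convex combination of $0$ and the vectors $\pm h(\kappa)$. Hence, for each $x$, the vector $W(x)$ has the form $\sum_\kappa t_\kappa h(\kappa)$ with $\sum_\kappa|t_\kappa|\le kJ$. By \eqref{eq:lift} and Lemma~\ref{lem:round},
\[
d_T(F(x),F(x+a))\le\|U(x)\|+\dist(W(x),\Lambda)
\le\|U(x)\|+\min\bigg\{\Big(\frac{160kJ}{\log L}\Big)^{1/2},\frac{2\sqrt m}L\bigg\}.
\]
Taking the root mean square over $x$ proves \eqref{eq:collapse}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $\eta$ and a large $n$, put
\begin{equation}\label{eq:params}
k=\lfloor\tfrac\eta2\log_2n\rfloor,\qquad L=\lceil n^{(1-\eta)/2}\rceil .
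\end{equation}
By Lemma~\ref{lem:graph}(iii), $\Gamma_{k,L}$ has at most $72k^2n^{1-\eta/2}\le n$ vertices. Rescaling its edges to length $1$ and attaching a pendant path gives an unweighted graph on exactly $n$ vertices. Neither operation lowers the distortion, so it suffices to treat $\Gamma_{k,L}$.

Take an embedding of distortion $D$ in a torus of dimension $m$. Rescale the torus so that the map is $1$-Lipschitz and contracts distances by a factor of at most $D$. Choose $a$ with $|a|>k/10$. By Lemma~\ref{lem:graph}(ii), the left-hand side of \eqref{eq:collapse} is at least $k/(10D)$.

If $m\le n^{1-\eta}$, then $\sqrt m\le L$ and the right-hand side is at most $7$. Hence $D\ge k/70$, which proves (ii). For (i) take $\eta=1/2$, so that $L\ge2^k$. For every $m$, the right-hand side is then at most $5+16\sqrt{\lceil\log_2k\rceil}$. Hence $D=\Omega(k/\sqrt{\log k})$, with $k=\lfloor\frac14\log_2n\rfloor$.
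\end{proof}

\subsection{Measures of maximal entropy}\label{app:entropy}

In this section and the next, $A$ and $d$ are as in Theorem~\ref{thm:john}. We put $|a|=d(0,a)$ and $r=\log n$; invariance gives $|{-a}|=|a|$. For a finite, possibly empty, sequence $w=(w_1,\dots,w_l)$ of nonzero elements of $A$, define
\[
X_w=\sum_i\xi_iw_i,\qquad\tau(w)=\sum_i|w_i|^2,
\]
where the $\xi_i$ are independent and uniform on $\{0,1\}$.

\begin{lemma}[Concentration]\label{lem:conc}
Every $1$-Lipschitz function $u:A\to\R$ satisfies $\Var u(X_w)\le\tau(w)/4$. Moreover, some $z\in A$ satisfies $\E|X_w-z|\le\sqrt{r\tau(w)/2}$.
\end{lemma}

\begin{proof}
Changing $\xi_i$ changes $u(X_w)$ by at most $|w_i|$, so \eqref{eq:mcd} applies with $\tau=\tau(w)$. This proves the first claim. For the second, put $\rho(z)=\E|X_w-z|$ and $Y_z=\rho(z)-|X_w-z|$. For $t>0$, Jensen's inequality and \eqref{eq:mcd} give
\[
\E\max_zY_z\le\frac1t\log\sum_z\E e^{tY_z}\le\frac rt+\frac{t\tau}8 .
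\]
The infimum of the right-hand side is $\sqrt{r\tau/2}$. Taking $z=X_w$ inside the maximum shows that $\max_zY_z\ge\rho(X_w)\ge\min_z\rho(z)$.
\end{proof}

Let $H$ denote Shannon entropy. For each $\lambda\in4^{\Z}=\{4^j:j\in\Z\}$, choose a sequence $w$ that maximizes
\[
H(X_w)-\lambda\tau(w).
\]
A maximizer exists: the empty sequence has value $0$, we always have $H(X_w)\le r$, and only finitely many sequences satisfy $\lambda\tau(w)\le r$. For the chosen sequence, write $\mu_\lambda$ for the law of $X_w$ and put $\tau_\lambda=\tau(w)$.

\begin{lemma}[Consequences of maximality]\label{lem:max}
We have $\lambda\tau_\lambda\le r$ for each $\lambda$, and $\sum_{\lambda\in4^\Z}\lambda\tau_\lambda\le4r/3$. For $\mu=\mu_\lambda$ and every $a\in A$,
\begin{equation}\label{eq:shift}
\sum_x\frac{(\mu(x)-\mu(x+a))^2}{\mu(x)+\mu(x+a)}\le4\lambda|a|^2,
\qquad
\sum_x|\mu(x)-\mu(x+a)|\le3\sqrt\lambda\,|a|,
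\end{equation}
where terms of the form $0/0$ are omitted.
\end{lemma}

\begin{proof}
Let $\Phi(\lambda)\in[0,r]$ be the maximal value. Since $\Phi(\lambda)\ge0$, we have $\lambda\tau_\lambda\le r$. Using the maximizer for $\lambda$ as a competitor for $\lambda/4$ gives $\Phi(\lambda/4)-\Phi(\lambda)\ge\frac34\lambda\tau_\lambda$. These differences telescope, which bounds the sum.

For \eqref{eq:shift} we may assume $a\ne0$. Appending $-a$ to the maximizer replaces $\mu$ by $(\mu+\mu')/2$, where $\mu'(x)=\mu(x+a)$. Since $H(\mu')=H(\mu)$, maximality gives
\[
H\Big(\frac{\mu+\mu'}2\Big)-\frac{H(\mu)+H(\mu')}2\le\lambda|a|^2 .
\]
The function $(1+t)\log(1+t)+(1-t)\log(1-t)$ is at least $t^2$ on $[-1,1]$, because it and its derivative vanish at $0$ and its second derivative is at least $2$. With $t=(p-q)/(p+q)$, this says that
\[
\frac{p\log p+q\log q}2-\frac{p+q}2\log\frac{p+q}2\ge\frac{(p-q)^2}{4(p+q)} .
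\]
Summing over $x$ with $p=\mu(x)$ and $q=\mu'(x)$ proves the first bound in \eqref{eq:shift}. The second follows by Cauchy--Schwarz, since $\sqrt8\le3$.
\end{proof}

For $\mu=\mu_\lambda$ and $a\in A$, define the \emph{score} on the support of $\mu$ by
\[
\sigma^\lambda_a(x)=\frac{\min\{\mu(x),\mu(x-a)\}-\min\{\mu(x),\mu(x+a)\}}{\mu(x)} .
\]
It is a truncated logarithmic derivative of $\mu$, and $\sigma^\lambda_{-a}=-\sigma^\lambda_a$. We write $\|\cdot\|_\lambda$ for the norm of $L^2(\mu_\lambda)$.

\begin{lemma}[Integration by parts]\label{lem:score}
Let $X$ have law $\mu_\lambda$. Then $\E\sigma_a^\lambda(X)=0$ and $\|\sigma_a^\lambda\|_\lambda^2\le8\lambda|a|^2$. For every $1$-Lipschitz function $u:A\to\R$,
\[
\Big|\E[u(X+a)-u(X)]-\E[u(X)\sigma^\lambda_a(X)]\Big|\le\tfrac32\sqrt\lambda\,|a|^2 .
\]
\end{lemma}

\begin{proof}
Put $\nu(x)=\min\{\mu(x),\mu(x+a)\}$. The numerator of the score is $\nu(x-a)-\nu(x)$, and it vanishes outside the support of $\mu$. So for every function $u$,
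\[
\E[u(X)\sigma_a^\lambda(X)]=\sum_x\nu(x)\big(u(x+a)-u(x)\big).
\]
Taking $u=1$ shows that the score has mean zero. If $u$ is $1$-Lipschitz, the difference in the statement is at most
\[
|a|\sum_x(\mu(x)-\nu(x))=\frac{|a|}2\sum_x|\mu(x)-\mu(x+a)|\le\tfrac32\sqrt\lambda\,|a|^2 .
\]
Finally, the numerator also equals $(\mu(x)-\mu(x+a))_+-(\mu(x)-\mu(x-a))_+$. Both terms are nonnegative, and $(p-q)_+^2/p\le2(p-q)_+^2/(p+q)$ for $p>0$ and $q\ge0$. Therefore
\[
\|\sigma_a^\lambda\|_\lambda^2\le
2\sum_x\frac{(\mu(x)-\mu(x+a))_+^2}{\mu(x)+\mu(x+a)}
+2\sum_x\frac{(\mu(x)-\mu(x-a))_+^2}{\mu(x)+\mu(x-a)} .
\]
After substituting $x+a$ for $x$ in the second sum, the right-hand side is twice the first sum in \eqref{eq:shift}.
\end{proof}

\subsection{The embedding of an abelian group}\label{app:john}

\begin{lemma}[Every representation has large energy]\label{lem:energy}
Let $a\ne0$, and let $\lambda\in4^\Z$ be the scale with $3r\le\sqrt\lambda\,|a|<6r$. Whenever $a=a_1+\dots+a_l$,
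\[
|a|^2\le\tau_\lambda\Big\|\sum_{i=1}^l\sigma^\lambda_{a_i}\Big\|_\lambda^2+108\,r\sum_{i=1}^l|a_i|^2 .
\]
\end{lemma}

\textit{Proof idea.} Move from $0$ to $a$ by including each $a_i$ independently with probability $t$. Because the group is abelian, the derivative in $t$ of the expected distance is, up to a small error, a sum of mean increments of a single Lipschitz function. Integration by parts turns this sum into a covariance with the sum of the scores.

\begin{proof}
Put $S=\sum_i\sigma_{a_i}^\lambda$ and $B=\sum_i|a_i|^2$. Let $X$ have law $\mu_\lambda$. By Lemmas~\ref{lem:conc} and~\ref{lem:max} and the choice of $\lambda$, some $z\in A$ satisfies
\[
\E|X-z|\le\frac{r}{\sqrt{2\lambda}}\le\frac{|a|}4 .
\]
For $t\in[0,1]$, let $\zeta_1,\dots,\zeta_l$ be independent Bernoulli variables of mean $t$, independent of $X$. Put
\[
Y=\sum_i\zeta_ia_i,\qquad u_t(x)=\E|x+Y-z|,\qquad g(t)=\E u_t(X).
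\]
Each $u_t$ is $1$-Lipschitz, $g$ is a polynomial, and
\begin{equation}\label{eq:gain}
g(1)-g(0)=\E|X+a-z|-\E|X-z|\ge|a|-2\,\E|X-z|\ge\frac{|a|}2 .
\end{equation}

Fix $t$. Let $Y_i=Y-\zeta_ia_i$ and
\[
\psi_i(x)=\E\big[\,|x+Y_i+a_i-z|-|x+Y_i-z|\,\big],
\]
so that $|\psi_i|\le|a_i|$. Differentiating the product law of the $\zeta_i$ gives $g'(t)=\sum_i\E\psi_i(X)$. Conditioning on $\zeta_i$ gives
\[
u_t(x+a_i)-u_t(x)=(1-t)\psi_i(x)+t\psi_i(x+a_i).
\]
By \eqref{eq:shift}, $|\E\psi_i(X+a_i)-\E\psi_i(X)|\le3\sqrt\lambda\,|a_i|^2$. Together with Lemma~\ref{lem:score}, this yields
\[
\E\psi_i(X)\le\E[u_t(X+a_i)-u_t(X)]+3\sqrt\lambda\,|a_i|^2
\le\E[u_t(X)\sigma_{a_i}^\lambda(X)]+\tfrac92\sqrt\lambda\,|a_i|^2 .
\]
Now sum over $i$. Since $\E S(X)=0$ and $\Var u_t(X)\le\tau_\lambda/4$, Cauchy--Schwarz gives
\[
g'(t)\le\E[u_t(X)S(X)]+\tfrac92\sqrt\lambda\,B\le\frac{\sqrt{\tau_\lambda}}2\|S\|_\lambda+\frac{27rB}{|a|} .
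\]
Integrating over $t$ and using \eqref{eq:gain}, we obtain
\[
|a|^2\le|a|\sqrt{\tau_\lambda}\,\|S\|_\lambda+54rB\le\frac{|a|^2}2+\frac{\tau_\lambda\|S\|_\lambda^2}2+54rB ,
\]
which rearranges to the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:john}]
Let $A^*=A\setminus\{0\}$, and define a quadratic form on $\R^{A^*}$ by
\[
\En(v)=108\,r\sum_{b\in A^*}|b|^2v_b^2+\sum_{\lambda\in4^\Z}\tau_\lambda\Big\|\sum_{b\in A^*}v_b\sigma_b^\lambda\Big\|_\lambda^2 .
\]
By Lemmas~\ref{lem:max} and~\ref{lem:score}, the basis vector $\mathbf 1_a$ satisfies
\begin{equation}\label{eq:diag}
\En(\mathbf 1_a)\le108\,r|a|^2+8|a|^2\sum_\lambda\lambda\tau_\lambda\le\Big(108+\frac{32}3\Big)r|a|^2\le121\,r|a|^2 .
\end{equation}
By the triangle inequality, the series therefore converges for every $v$. The first term makes $\En$ positive definite.

Let $\pi:\Z^{A^*}\to A$ be the surjective homomorphism $\pi(v)=\sum_bv_bb$. Its kernel $\Lambda$ has finite index, so $T=\R^{A^*}/\Lambda$, with the norm $\sqrt\En$, is a flat torus of dimension $n-1$. The isomorphism $A\cong\Z^{A^*}/\Lambda$ defines a homomorphism $F:A\to T$ with
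\[
d_T(F(x),F(x+a))^2=\min\{\En(v):v\in\Z^{A^*},\ \pi(v)=a\}.
\]
Let $a\ne0$. Taking $v=\mathbf 1_a$ and using \eqref{eq:diag} proves the upper bound.

For the lower bound, suppose that $\pi(v)=a$. List the element $\operatorname{sign}(v_b)\,b$ exactly $|v_b|$ times for each $b$. This writes $a=a_1+\dots+a_l$ with
\[
\sum_i\sigma^\lambda_{a_i}=\sum_bv_b\sigma^\lambda_b\quad\text{for all }\lambda,\qquad
\sum_i|a_i|^2=\sum_b|v_b|\,|b|^2\le\sum_bv_b^2|b|^2 .
\]
The first identity uses $\sigma^\lambda_{-b}=-\sigma^\lambda_b$, and the last inequality uses that the $v_b$ are integers. Lemma~\ref{lem:energy} now gives $\En(v)\ge|a|^2$.
\end{proof}

\subsection{The cube and flat manifolds}\label{app:sharp}

\begin{proof}[Proof of Proposition~\ref{prop:cube}]
Let $F$ be a $1$-Lipschitz map from the cube to a flat torus, and let $\omega_i(x)$ be the value of a lift on the edge from $x$ to $x+e_i$. Since $\omega_i(x+e_i)=-\omega_i(x)$, the Walsh coefficient $\hat\omega_i(S)$ vanishes unless $i\in S$.

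Fix an order of the coordinates, and let $W(x)$ be the sum of the lift along the path from $x$ to its antipode that flips the coordinates in this order. Then
\[
\hat W(S)=\sum_{i\in S}\epsilon_i\,\hat\omega_i(S),
\]
where the signs $\epsilon_i$ alternate as the elements of $S$ are met, starting with $+1$. Now choose the order uniformly at random. If $|S|\ge2$, the signs are exchangeable and their sum is $0$ or $1$, so $\E\epsilon_i\epsilon_j=-\beta$ for all $i\ne j$, with $\beta\in[0,1]$. Hence
\[
\E\|\hat W(S)\|^2=(1+\beta)\sum_i\|\hat\omega_i(S)\|^2-\beta\Big\|\sum_i\hat\omega_i(S)\Big\|^2\le2\sum_i\|\hat\omega_i(S)\|^2 .
\]
The final bound is trivial when $|S|\le1$. By Parseval's identity, $\E\|W(x)\|^2\le2k$. By \eqref{eq:lift}, some pair at distance $k$ is mapped to a pair at distance at most $\sqrt{2k}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:manifold}]
Let $K\subset[0,1]^N$ be the graph formed by the grids of mesh $1/L$ on all two-dimensional faces of the cube. We claim that its vertices satisfy
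\begin{equation}\label{eq:skeleton}
\|p-q\|_1\le d_K(p,q)\le2\|p-q\|_1 .
\end{equation}
The first inequality is clear. For the second, let $I$ and $I'$ be the sets of non-integer coordinates of $p$ and $q$; each has at most two elements. If $|I\cap I'|\le1$, move the coordinates from $p$ to $q$ one at a time: first those in $I$, then those outside $I\cup I'$, and last those in $I'\setminus I$. This path stays in $K$ and has length $\|p-q\|_1$. Otherwise $I=I'$ has two elements. If $p$ and $q$ agree outside $I$, they lie in one face and $d_K(p,q)=\|p-q\|_1$. If they do not, then $\|p-q\|_1\ge1$, and we first move one coordinate in $I$ to a nearest integer. This leads to the earlier case at an extra cost of at most $1$, which proves \eqref{eq:skeleton}.

The group $C=\{w\in\F_2^N:\sum_iw_is_i=0\}$ acts on the cube: $w$ replaces $p_i$ by $1-p_i$ for each $i$ with $w_i=1$. Since the $s_i$ are distinct and nonzero, $C$ has no element of weight $1$ or $2$, so faces of dimension at most two have trivial stabilizers. The orbits of the corners, edges and two-dimensional faces correspond to the elements of $\F_2^k$, the Cayley edges and the squares. Thus $K/C=\Gamma_{k,L}$, and the distance between the orbits of $p$ and $q$ is $\min_{w\in C}d_K(p,wq)$. Let $d_O$ be the Euclidean quotient metric on $O=[0,1]^N/C$. By \eqref{eq:skeleton},
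\[
d_O\le d_{\Gamma_{k,L}}\le2\sqrt N\,d_O .
\]

The space $O$ is the quotient of the torus $(\R/2\Z)^N$ by the group $Q$ generated by the coordinate sign changes and the translations by the $0/1$ vectors of $C$. These generators commute and have order at most two, so $Q\cong\F_2^j$ for some $j$. Let $Q$ also act on $(\R/\varepsilon\Z)^j$ by half-period translations. The diagonal action on the product of the two tori is free and isometric, so the quotient $M$ is a compact flat manifold. Send each point of $O$ to the class of $(p,0)$ in $M$, where $p$ is a chosen representative. This map does not decrease distances, and it increases them by at most $\varepsilon\sqrt j/2$. For small $\varepsilon$, the finite vertex set of $\Gamma_{k,L}$ therefore embeds in $M$ with distortion at most $3\sqrt N$.

Finally, take $k$ and $L$ from \eqref{eq:params} with $\eta=1/2$, and let $Y\subset M$ be the image of the vertex set. Then $|Y|\le n$, and the proof of Theorem~\ref{thm:main}(i) gives
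\[
\ct(Y)\ge\frac{\ct(\Gamma_{k,L})}{3\sqrt{8k}}=\Omega\big(\sqrt{k/\log k}\big)=\Omega\big(\sqrt{\log n/\log\log n}\big).\qedhere
\]
\end{proof}

\end{document}
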